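# Distributed Online Convex Optimization: Centralized Regret with Near-Optimal Communication by Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online learning, each request arrives at one of $N$ clients, which must act and is then the only one to see the loss. Over $T$ rounds, silent clients have regret $O(\sqrt{NT})$, while $O(T)$ messages through a server give the centralized regret $O(\sqrt T)$. Kanade, Liu and Radunović (2012) asked for the trade-off between these extremes in the case of experts. We determine it, up to logarithmic factors, for online convex optimization against an oblivious adversary. For Lipschitz convex losses in dimension $d$, under any norm, $\tilde O(\sqrt{dNT})$ messages recover the regret bound of centralized mirror descent up to a constant. On the Euclidean ball, even regret $\sqrt{NT}/16$ requires $\Omega(\min\{T,\sqrt{dNT}\})$ messages. For linear losses on the same ball, the answer is $\tilde\Theta(\sqrt{NT})$ in every dimension. Our protocol applies adaptive independent sampling to blocks of rounds.

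## 1 Introduction

We consider a server connected to $N$ clients and a convex body $\mathcal X\subset\mathbb R^d$. An oblivious adversary fixes active clients $i_1,\dots,i_T$ and convex losses $f_1,\dots,f_T$. In round $t$, client $i_t$ plays $x_t\in\mathcal X$, and it alone then observes $f_t$. The system aims to keep the regret

$$
\mathrm{Regret}(T):=\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}F_T(x),\qquad F_t:=\sum_{j\le t}f_j, \tag{1}
$$

small while sending few messages in expectation. Take 1-Lipschitz losses on the Euclidean unit ball. Separate copies of gradient descent give regret $\sqrt{NT}$ with no messages. One shared copy gives regret $\sqrt T$ with $3T$ messages.

Kanade et al. (2012) introduced this *site prediction model* for experts and asked for the explicit trade-off between regret and communication. For a fixed number of experts, $T\ge 2N^{2.3}$ and $\epsilon\in(0,1/5)$, they obtained regret $O(\sqrt{N^{5(1+\epsilon)/6}T})$ with $O(T/N^\epsilon)$ messages. They left open whether regret below $\sqrt{NT}$ is possible with communication $T^{1-\delta}g(N)$. We know of no published determination of the trade-off for convex losses.

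A natural approach is to use a learner that rarely changes its action. Such learners attain regret $\tilde O(\sqrt T)$ with $\tilde O(\sqrt{dT})$ switches (Agarwal et al., 2024). However, announcing the switches already costs $\tilde O(N\sqrt{dT})$ messages. The switching rule also depends on losses that the server has not seen.

Our starting point is the client sampling method of Zeng et al. (2023). They include each client by an independent coin, aim for probabilities proportional to the sizes of the updates, and learn those probabilities online from the sampled clients alone. We apply this design to *blocks of $N$ consecutive rounds*. A block is sampled with probability proportional to the size of its accumulated loss, and the constant of proportionality is learned from the sampled blocks. Lowering this constant saves messages but increases regret. We show that bets placed inside the sampled blocks earn enough to cover the increase.

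**Contributions.** We give a general reduction from lazy learners to distributed protocols, construct two such learners, and prove a lower bound. For every target regret $R$ with $2\sqrt T+14\le R\le\sqrt{NT}/16$, the optimal expected number of messages is as follows. Losses are 1-Lipschitz in the Euclidean norm, and $\tilde\Theta$ hides powers of $\log T$.

| Domain | Losses | Messages |
|---|---|---|
| Unit ball | convex | $\tilde\Theta(\min\{T,\sqrt{dNT}\})$ |
| Cube inscribed in the unit ball, $d\le T/N$ | linear | $\tilde\Theta(\sqrt{dNT})$ |
| Unit ball | linear | $\tilde\Theta(\sqrt{NT})$ |

The upper bound for convex losses holds on every convex body and under every norm.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and $T\ge\max\{N,3\}$.

**Remark 2.1 (Communication model).** All parties know $T$ and the round number, and they share random numbers. Messages may be exchanged before and after each action. Each message between the server and one client costs one unit, so a broadcast costs $N$. In our protocol a message holds one point of $\mathcal X$ or one sum of losses, together with $O(1)$ scalars. For linear losses this is $d+O(1)$ real numbers, in line with Kanade et al. (2012). For general convex losses, a sum may have a long description. The lower bound allows messages of any length.

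**Assumption 2.1 (Normalization).** The losses are convex and 1-Lipschitz for a norm $\|\cdot\|$. There is a function $\omega:\mathcal X\to[0,1]$ that is 1-strongly convex for this norm.

The standard bound for centralized mirror descent is then $\sqrt{2T}$. Strong convexity at a midpoint shows that $\mathcal X$ has diameter at most $\sqrt8$, so each loss varies by less than 3. If the Lipschitz constant is $G$ and $\omega$ has range $D$, rescaling multiplies our regret bounds by $G\sqrt D$.

**Lemma 2.1 (Independent sampling; Horváth and Richtárik, 2019; Chen et al., 2020).** *Let $v_i$ be nonzero vectors, and put each index $i$ in $S$ independently with probability $p_i>0$. Then $\sum_{i\in S}v_i/p_i$ is unbiased for $\sum_iv_i$ and has variance $\sum_i(1/p_i-1)\|v_i\|_2^2$. For a given $\sum_ip_i$, the variance is minimized by $p_i=\min\{1,\gamma\|v_i\|_2\}$ for a suitable $\gamma$.*

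We cut time into $m=\lceil T/N\rceil$ *blocks* of $N$ rounds, and group these into *epochs* of $m_0=\lceil\sqrt m\rceil$ blocks. The last block and the last epoch may be shorter. Block $b$ has its own independent shared number $U_b$, uniform on $(0,1)$.

## 3 Case Study on Block Sampling

Two informal examples motivate the protocol. In both, $\mathcal X=[-1,1]$, $f_t(x)=\pm x$ and $T\ge N^2$. A lazy learner with rate $\eta$ switches with probability about $\eta$ times the size of the loss it processes, and its regret bound contains a term $1/\eta$.

**Example 3.1 (Independent signs).** Take $\eta=T^{-1/2}$. Processing rounds one at a time causes about $\sqrt T$ broadcasts. The sum over a block has size only about $\sqrt N$. Processing whole blocks therefore causes about $\sqrt{T/N}$ broadcasts, or $\sqrt{NT}$ messages.

**Example 3.2 (One random sign per block).** Now every block sum has size $N$. To stay within $\sqrt{NT}$ messages we need $\eta\approx(NT)^{-1/2}$, which adds $\sqrt{NT}$ to the regret bound.

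**A large block sum can be turned into profit.** In Example 3.2, clients that communicate throughout a block learn its sign and gain about $N$. So $\sqrt{T/N}$ such blocks pay for the smaller rate. Kanade et al. (2012) also earn negative regret in randomly synchronized blocks, which they choose with a fixed probability.

**The sampling decision must be made early.** The size of a block is known only at its end, when it is too late to bet. We therefore implement a probability of the form in Lemma 2.1 by the random threshold $h=U_b/\gamma$. The block is sampled when its running sum reaches $h$, and betting starts when the sum reaches $h/2$.

## 4 General Analyses of Lazy Learners with Independent Sampling

We first specify what the protocol needs from a centralized learner. In a block $b$, we write $\tau$ for the last round before the block.

**Definition 4.1 (Learner).** A learner is started at a block boundary $t_0$ from $F_{t_0}$ and a rate $\eta>0$. Its state $s_t$ after round $t$ of block $b$ is computed from $s_\tau$, $F_\tau$, $f_{\tau+1},\dots,f_t$, $\eta$, $U_b$ and fresh coins.

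A state $s$ determines a point $a(s)$ and a matrix $A(s)$. For each loss $f$, it also determines a charge $c(s,f)$ and a vector $v(s,f)$ with $\|v(s,f)\|_2\le3$. We require that, for all $\|\zeta\|_2\le1$,

$$
a(s)+A(s)\zeta\in\mathcal X,\qquad f\big(a(s)+A(s)\zeta\big)\le c(s,f)+\langle\zeta,v(s,f)\rangle. \tag{2}
$$

Thus $a(s)$ is the default action and $\zeta$ is a bet around it. For $t$ in block $b$, define

$$
c_t=c(s_{t-1},f_t),\qquad v_t=v(s_\tau,f_t),\qquad V_t=\sum_{j=\tau+1}^tv_j,\qquad X_t=\max_{\tau<j\le t}\|V_j\|_2 .
$$

The *size* $X^b$ of the block is the last value of $X_t$. Since $v_t$ uses the state at the start of the block, $X^b$ does not depend on $U_b$.

Let $\alpha,\kappa\ge1$ and $\rho=\alpha^{-1/2}$. A learner is *$(\alpha,\kappa)$-lazy* if it satisfies the next two assumptions for every loss sequence, starting time and rate.

**Assumption 4.1 (Potential).** There is a functional $\Psi_\eta$, nonincreasing in $\eta$, with $\Psi_\eta(0)=0$ and $\Psi_\eta(F_T)\le\min F_T+2\alpha/\eta+3$. For every $t>t_0$,

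$$
\mathbb E c_t\le\Psi_\eta(F_t)-\Psi_\eta(F_{t-1})+\frac{\eta}{2\alpha}.
$$

**Assumption 4.2 (Laziness).** Each block $b$ has an event of probability at least $1-T^{-2}$, determined by the coins used before the block, on which the following holds. For every round $t$ of the block, $\|v_t\|_2\le\rho$, and $\kappa\eta X_t<U_b$ implies $s_t=s_\tau$.

We verify both assumptions for the learners of Section 5.

> **Algorithm 1: Independent block sampling**
>
> Set $W=\sqrt T$ and $H=18\rho\sqrt N\log T$.
>
> **At the start of each epoch,** the server collects the clients' cumulative losses and sets $\eta=2\alpha/W$ and $\gamma=\kappa\eta$. It restarts the learner and broadcasts $a(s)$ and $\gamma$.
>
> **In each block $b$,** let $h=U_b/\gamma$. Call the block *sampled* if $X^b\ge h$.
>
> 1. **Monitoring.** Until an alarm, the active client plays the last broadcast point. If $h\le2N\rho$, it reports its loss independently with probability $r=\min\{1,H^2/h^2\}$. Otherwise it does not report. The server forms $\hat V_t=\sum_{j\text{ reported}}v_j/r$ over the current block and raises an alarm when $\|\hat V_t\|_2\ge h/3$.
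> 2. **Synchronization.** On an alarm, the server notifies all clients. It collects their cumulative losses up to $\tau$ and the individual losses of the block so far, and simulates the learner from $\tau$. For the rest of the block, each active client requests an action and returns its loss. At the end, the server broadcasts the new point $a(s)$.
> 3. **Betting.** After an alarm, the action in round $t$ is $a(s_\tau)+A(s_\tau)\zeta_t$ if $h/2\le X_{t-1}<h$, and $a(s_{t-1})$ otherwise. The bets $\zeta_t$ come from a fresh copy of the rule in Lemma B.2.
> 4. **Adaptation.** If the server finds that the block is sampled and $h\ge H$, it adds $h/6$ to $W$.

If a failure event makes some computation undefined, the server uses an arbitrary point of $\mathcal X$.

**Theorem 4.1 (Lazy learners can be distributed).** *Under Assumption 2.1, Algorithm 1 with an $(\alpha,\kappa)$-lazy learner satisfies*

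$$
\mathrm{Regret}(T)\le2\sqrt T+14,\qquad \mathbb E[\text{messages}]=O\big(\kappa\sqrt{\alpha NT}\,\log T\big).
$$

*Proof sketch.* The learner's regret is at most $W+\sqrt T+3$ for the final value of $W$, and the bets earn at least $W-\sqrt T$, up to a constant. Every sampled block whose $U_b$ is not too small increases $W$ by a fixed fraction of its value at the start of the epoch. Since $W=O(T)$, there are few such blocks. Appendix C gives the proof.

**Interpretation of Theorem 4.1.** Given the past, block $b$ is sampled with probability $\min\{1,\gamma X^b\}$. The right $\gamma$ depends on block sizes that the server mostly never sees, and the update of $W$ adapts to them using sampled blocks only. The reports in step 1 are a second use of independent sampling. A high threshold can be monitored with a coarse estimate, so most blocks need few reports.

## 5 Theories of the Message Complexity

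### 5.1 Upper Bound for Convex Losses

Our first learner keeps $O(\log T)$ independent samples, called particles, from the density proportional to $\exp(-\alpha\omega-\eta F_t)$. Whether a particle must move depends on the normalizing constant of this density, which the server does not know. Convexity lets us bound the change in that constant by the losses at the particles alone.

**Theorem 5.1 (Convex losses).** *Under Assumption 2.1, there is an $(\alpha,\kappa)$-lazy learner with $\alpha=d\log T$ and $\kappa=O(\log^2T)$. Hence regret $2\sqrt T+14$ is attainable with $O(\sqrt{dNT}\log^{7/2}T)$ expected messages.*

*Proof sketch.* Under a log-concave density, the lower tail of a convex function decays exponentially on the scale of its interquartile range. With high probability, the values at the particles cover that range. So no unseen region can gain much weight while the particles have nearly equal losses. See Appendix D.1.

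### 5.2 Upper Bound for Linear Losses

For linear losses, only the mean of the action matters. Our second learner follows a regularized leader by an importance-weighted step, taken only when the block's coin allows it.

**Theorem 5.2 (Linear losses).** *Let $\mathcal X$ lie in the Euclidean unit ball and have a $\nu$-self-concordant barrier. Let $f_t=\langle g_t,\cdot\rangle$ with $\|g_t\|_2\le1$. There is an $(\alpha,\kappa)$-lazy learner with $\alpha=\nu\log T$ and $\kappa=48\log T$. Hence regret $2\sqrt T+14$ is attainable with $O(\sqrt{\nu NT}\log^{5/2}T)$ expected messages.*

*Proof sketch.* The step is taken with probability proportional to the local norm of the block's loss. After division by this probability, it still lies in the Dikin ellipsoid and is feasible. See Appendix D.2.

### 5.3 Lower Bound

**Theorem 5.3 (Lower bound).** *Let $J\ge1$ and $1\le d'\le d$ be integers with $d'J\le T/N$. Suppose a protocol has regret at most $R\le2^{-J-3}\sqrt{NT}$ on every input with convex 1-Lipschitz losses on the Euclidean unit ball. Then on some input it sends at least*

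$$
\tfrac1{16}\sqrt{Jd'NT}
$$

*messages in expectation. The same holds for linear losses on the ball with $d'=1$, and for linear losses on $[-d^{-1/2},d^{-1/2}]^d$ with $d'=d$.*

*Proof sketch.* Each block has one random sign, and a client can exploit it only if it receives a message during that block. The losses double in size over $J$ stages, and the adversary may stop after any stage. See Appendix D.3.

**The resulting trade-off.** For $R\le\sqrt{NT}/16$, take $d'=\min\{d,\lfloor T/N\rfloor\}$ and the largest admissible $J$. The lower bound for convex losses becomes

$$
\Omega\Big(\min\Big\{T,\ \sqrt{dNT\log(\sqrt{NT}/R)}\Big\}\Big).
$$

In particular, when $d\log N\le T/N$, centralized regret requires an extra factor of order $\sqrt{\log N}$. Theorem 5.1 and full communication give the upper bounds in the first two rows of the table. The ball has the barrier $-\log(1-\|x\|_2^2)$ with $\nu=1$, which gives the third row.

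Improving on silence by a factor of 16 thus costs almost as much as reaching the centralized rate. Moreover, for $d\ge T/N$, convex losses on the ball need $\Theta(T)$ messages while linear losses need $\tilde\Theta(\sqrt{NT})$. Linear losses are the hardest case for centralized regret on the ball, but they are not the hardest case for communication.

The problem of Kanade et al. (2012) is the case of the simplex with the entropy regularizer. For a fixed number of experts, Theorems 5.1 and 5.3 give its dependence on $N$ and $T$ up to logarithms.

## 6 Discussion & Conclusion

**Extension & Limitation.** If the losses lie in a $q$-dimensional space of functions, as quadratic losses do, messages have size $O(q+d)$. For arbitrary convex losses we bound the number of messages and not their length. We do not bound local computation, and the first learner uses exact sampling. The guarantees hold in expectation against an oblivious adversary. The factors $\sqrt d$ and $\sqrt\nu$ are optimal in the worst case, but we do not claim this for each individual domain. The exact logarithmic factors remain open.

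In summary, adaptive independent sampling of blocks recovers centralized regret with a nearly optimal number of messages. For convex losses on the ball, savings over full communication are possible when $d$ is below $T/N$ by a polylogarithmic factor, and are limited to a constant factor once $d\ge T/N$.

## Appendix A Related Work

**Independent Sampling.** Horváth and Richtárik (2019) and Chen et al. (2020) derive optimal inclusion probabilities when the sizes are known. Zeng et al. (2023) learn them from partial feedback. We borrow that design but not its regret analysis, because our sampling rate is tied to the learning rate of the underlying learner.

**Distributed Online Learning.** Kanade et al. (2012) is the closest work, and the use of blocks and of negative regret in synchronized blocks originates there. Their protocol communicates with every client after every block, so its cost is linear in $T$. Jia et al. (2024) and Woodruff and Zhou (2026) study experts whose losses are split over many servers in each round. Yang et al. (2026) study compression of messages. Monitoring a distributed sum by random reports appears in Huang et al. (2012) and Liu et al. (2012).

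**Lazy Online Learning.** Learners that switch rarely go back to Kalai and Vempala (2005) and the shrinking dartboard of Geulen et al. (2010). Sherman and Koren (2021) and Agarwal et al. (2024) treat convex losses, and the latter use regularized Gibbs densities as we do. Unbiased play inside a Dikin ellipsoid comes from Abernethy et al. (2008). Our betting rule combines Prod (Cesa-Bianchi et al., 2007), a heavy prior on a default action (Even-Dar et al., 2008), and the separation of direction from magnitude (Cutkosky and Orabona, 2018). Lemma B.3 uses the concavity argument behind the lower-tail bounds of Paouris and Valettas (2018).

## Appendix B Useful Lemmas

**Lemma B.1 (Known facts).**

(a) *(Pinelis, 1994.) Let $\xi_j$ be independent, mean-zero Euclidean vectors with $\|\xi_j\|_2\le c$ and $\sum_j\mathbb E\|\xi_j\|_2^2\le\sigma^2$. Then*
$$\Pr\Big(\max_t\Big\|\sum_{j\le t}\xi_j\Big\|_2\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sigma^2+2cy/3}\Big).$$

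(b) *(Bobkov and Ledoux, 2000.) Let $p\propto e^{-\phi}$ on $\mathcal X$, where $\phi$ is $\alpha$-strongly convex for a norm, and let $f$ be 1-Lipschitz for that norm. Then $\log\mathbb E_pe^{\lambda(f-\mathbb E_pf)}\le\lambda^2/(2\alpha)$ for all real $\lambda$.*

(c) *(Nesterov and Nemirovskii, 1994.) Let $\phi$ be self-concordant on $\operatorname{int}\mathcal X$, have positive definite Hessian, and tend to infinity at the boundary. Write $\|\cdot\|_x$ for its Hessian norm at $x$ and $\|\cdot\|_x^*$ for the dual norm.*

- *If $\|y-x\|_x=r<1$, then $y\in\operatorname{int}\mathcal X$, and the norms at $x$ and $y$ differ by a factor of at most $1/(1-r)$ in either direction.*
- *If $\|\nabla\phi(x)\|_x^*=r<1$, then the minimizer $y$ of $\phi$ satisfies $\|y-x\|_x\le r/(1-r)$.*
- *A $\nu$-self-concordant barrier $B$ with minimizer $x_c$ satisfies $B(x+(x_c-x)/T)\le B(x_c)+\nu\log T$ for all $x\in\mathcal X$.*

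**Lemma B.2 (Safe betting).** *There is an online rule that chooses $\|\zeta_j\|_2\le1$ before seeing $v_j$ and has the following property. For every $k\le N$ and all $v_1,\dots,v_k$ of norm at most $\rho$, the profit $P=-\sum_{j\le k}\langle\zeta_j,v_j\rangle$ satisfies*

$$
P\ge-\frac{2\rho\sqrt N}{T}\qquad\text{and}\qquad P\ge\Big\|\sum_{j\le k}v_j\Big\|_2-5\rho\sqrt N\log T .
$$

*Proof.* Let $\xi_j$ be the iterates of projected gradient descent on the unit ball, started at $0$ with step $1/(\rho\sqrt N)$. Put $r_j=-\langle\xi_j,v_j\rangle$. The standard regret bound gives $\sum_jr_j\ge\|\sum_jv_j\|_2-\rho\sqrt N$. Set

$$
\lambda=\frac1{2\rho\sqrt N},\qquad Q_1=\frac1T,\qquad Q_{j+1}=Q_j(1+\lambda r_j),\qquad \zeta_j=\frac{Q_j}{1+Q_j}\,\xi_j .
$$

Then $(1+Q_{j+1})/(1+Q_j)=1-\lambda\langle\zeta_j,v_j\rangle$. Taking logarithms and summing gives

$$\lambda P\ge\log(1+Q_{k+1})-1/T,$$

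which proves the first bound. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we also have $\log Q_{k+1}\ge-\log T+\lambda\sum_jr_j-1/4$. Hence

$$
P\ge\Big\|\sum_jv_j\Big\|_2-\rho\sqrt N\Big(2\log T+\frac32+\frac2T\Big).
$$

The second bound follows from $T\ge3$. ∎

**Lemma B.3 (Lower tail of a convex function).** *Let $p$ be a log-concave density on $\mathcal X$ and let $L$ be convex. Suppose $\ell^-\le\ell^+$, $p(L<\ell^-)\le1/4$ and $p(L\le\ell^+)\ge3/4$. Put $\Delta=\ell^+-\ell^-$. If $\eta\Delta\le1/2$, then*

$$\mathbb E_p\,e^{-\eta(L-\ell^-)}\le1+\eta\Delta/2 .$$

*Proof.* The function $(x,y)\mapsto p(x)\mathbf 1\{L(x)\le y\}$ is log-concave. By Prékopa's theorem, so is its marginal $G(y)=p(L\le y)$. For $\ell<\ell^-$ we have $G(\ell)\le1/4\le G(\ell^+)/3$. Concavity of $\log G$ then gives, for $y>0$,

$$G(\ell-y)\le\tfrac14e^{-y/(\ell^+-\ell)}.$$

Let $\ell\uparrow\ell^-$. If $\Delta=0$, then $L\ge\ell^-$ almost surely and the claim holds. Otherwise $p(L<\ell^--y)\le\frac14e^{-y/\Delta}$, and

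$$
\mathbb E_p\,e^{-\eta(L-\ell^-)}\le1+\frac14\int_0^\infty\eta e^{\eta y-y/\Delta}\,dy=1+\frac{\eta\Delta}{4(1-\eta\Delta)}\le1+\frac{\eta\Delta}2 .\qquad∎
$$

## Appendix C Analyses of Algorithm 1: Proof of Theorem 4.1

**A reference process.** Fix the input. Using the same coins as the protocol, consider a centralized process that sees every loss. It restarts the learner in each epoch with $\eta=2\alpha/W$, and it adds $h/6$ to $W$ after every sampled block with $h\ge H$. It places no bets, and it draws the report coins for all rounds. Below, states, charges and block sizes refer to this process.

Let $W_e$, $\eta_e$ and $\gamma_e$ be the values at the start of epoch $e$, so $W_1=\sqrt T$. Let $W_{\rm end}$ be the final value of $W$. A sampled block has $h\le X^b$, and $\sum_bX^b\le3T$. Therefore, always,

$$
0\le W_{\rm end}-W_1\le T/2 . \tag{3}
$$

**Accuracy of the monitor.** Condition on the coins before block $b$ and on $U_b$. Suppose the event of Assumption 4.2 holds and $h\le2N\rho$. If $r=1$, then $\hat V_t=V_t$. Otherwise apply Lemma B.1(a) to the increments of $\hat V_t-V_t$, with $c=\rho/r$, $\sigma^2=N\rho^2/r$ and $y=h/6$. The denominator in the exponent is at most $3N\rho^2/r$, so

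$$
\Pr\Big(\max_t\|\hat V_t-V_t\|_2\ge h/6\Big)\le2\exp\Big(-\frac{H^2}{108N\rho^2}\Big)\le2T^{-3}\le T^{-2}.
$$

Let $\mathcal E$ be the event that, in every block, the event of Assumption 4.2 holds and, if $h\le2N\rho$, the estimation error stays below $h/6$. Then $\Pr(\mathcal E^c)\le2m/T^2\le2/T$. On $\mathcal E$:

1. An alarm is raised no later than the first round with $\|V_t\|_2\ge h/2$. If $h>2N\rho$, there is no such round.
2. An alarm implies $X^b\ge h/6$.

By the first fact, a block without an alarm is not sampled, so the state does not change during it. In a block with an alarm, the state is unchanged before the alarm round, and afterwards the server has all the inputs listed in Definition 4.1. By induction over blocks, the protocol has the same states and the same $W$ as the reference process on $\mathcal E$.

**Bounding the charges.** Epochs start at fixed times and restart the learner with fresh coins. We may therefore apply Assumption 4.1 conditionally on the past in each epoch. The rates are nonincreasing, so $\Psi_{\eta_e}\le\Psi_{\eta_{e+1}}$, and the sum of the potential increments is at most the final potential. Using $\eta_eT/(2\alpha)\le\sqrt T$ and $2\alpha/\eta_e\le W_{\rm end}$, we obtain

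$$
\mathbb E\sum_tc_t\le\min F_T+\mathbb EW_{\rm end}+\sqrt T+3 . \tag{4}
$$

**Bounding the profit.** Work on $\mathcal E$. A round without a bet has loss at most $c_t$, by (2) with $\zeta=0$. In a round with a bet, $X_{t-1}<h$ and hence $s_{t-1}=s_\tau$. Its loss is at most $c_t+\langle\zeta_t,v_t\rangle$.

Consider a sampled block with $h\ge H$. Let $t'$ and $t''$ be the first rounds at which $\|V_t\|_2$ reaches $h/2$ and $h$. The bets occupy rounds $t'+1,\dots,t''$, and $\|V_{t''}-V_{t'}\|_2\ge h/2-\rho$. By Lemma B.2 the profit is at least

$$
h/2-\rho-5\rho\sqrt N\log T\ \ge\ h/2-H/3\ \ge\ h/6 .
$$

In all other blocks together, the bets lose at most $m\cdot2\rho\sqrt N/T\le4$. Thus, on $\mathcal E$,

$$
\sum_tf_t(x_t)\le\sum_tc_t-(W_{\rm end}-W_1)+4 . \tag{5}
$$

Off $\mathcal E$, we still have $c_t\ge\min f_t$, so $f_t(x_t)\le c_t+3$. By (3), inequality (5) then holds with an extra $3.5T$, which contributes at most 7 in expectation. Adding (4) gives $\mathrm{Regret}(T)\le2\sqrt T+14$.

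**Counting sampled blocks.** Put $\varepsilon=\gamma_1H$ and $Q=6W_1/H$. The expected number of blocks with $U_b<\varepsilon$ is at most $m\varepsilon$. Let $k_e$ count the sampled blocks of epoch $e$ with $U_b\ge\varepsilon$. Each has

$$h\ge\varepsilon/\gamma_e=HW_e/W_1\ge H,$$

so it adds at least $W_e/Q$ to $W$. Epoch $e$ therefore multiplies $W$ by at least $1+k_e/Q$. By (3), $W_{\rm end}/W_1\le T$, and so

$$\sum_e\log_2(1+k_e/Q)\le\log_2T.$$

If $k_e\le Q$, then $k_e\le Q\log_2(1+k_e/Q)$. Otherwise $k_e\le m_0\le m_0\log_2(1+k_e/Q)$. The number $S$ of sampled blocks thus satisfies

$$
\mathbb ES\le m\varepsilon+(Q+m_0)\log_2T . \tag{6}
$$

**Putting together.** There are three sources of messages.

- Epoch starts cost $O(N\sqrt m)$ in total.
- The expected number of reports in a block is at most $N\gamma_1\int_0^\infty\min\{1,H^2/h^2\}\,dh=2N\varepsilon$.
- A block with an alarm costs at most $7N$ further messages.

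On $\mathcal E$, an alarm implies $U_b\le6\gamma X^b$. Since $U_b$ is independent of $\gamma X^b$, this has probability at most $6\Pr(U_b\le\gamma X^b)$. The expected number of alarms is therefore at most $6\,\mathbb ES+m\Pr(\mathcal E^c)$. By (6), the expected number of messages is

$$
O\big(Nm\varepsilon+N(Q+m_0)\log T\big).
$$

Finally, $m\le2T/N$ gives $Nm\varepsilon\le72\kappa\sqrt{\alpha NT}\log T$ and $Nm_0=O(\sqrt{NT})$, while $NQ\log T=\frac13\sqrt{\alpha NT}$. ∎

## Appendix D Detailed Proofs of the Message Complexity

### D.1 Convex Losses: Proof of Theorem 5.1

Set $\alpha=d\log T$, $n=\lceil20\log T\rceil$ and $\kappa=3n^2$. Let $\mu\propto e^{-\alpha\omega}$ and $p_t\propto\mu e^{-\eta F_t}$ be densities on $\mathcal X$. Lemma B.1(b) applies to every $p_t$.

**States.** A state is a list $z_1,\dots,z_n\in\mathcal X$. With bars denoting averages over $i$, define

$$
a=\bar z,\qquad A\zeta=\frac1n\sum_i\zeta_i(z_i-\bar z),\qquad c=\frac1n\sum_if(z_i),\qquad v=\frac1n\big(f(z_i)-c\big)_{i\le n}.
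$$

Then $a+A\zeta=\sum_i\frac1n(1+\zeta_i-\bar\zeta)z_i$. This is a convex combination when $\|\zeta\|_2\le1$, because centering does not increase the Euclidean norm. Jensen's inequality gives (2). Also $\|v\|_2\le3$.

**Dynamics.** The learner starts with independent samples from $p_{t_0}$. In block $b$, let $z_1,\dots,z_n$ be the state at $\tau$. Take independent uniform variables $u_1,\dots,u_n$, coupled with $U_b$ by

$$U_b=1-(1-\min_iu_i)^n.$$

The right side is uniform, so the learner can draw the $u_i$ conditionally on $U_b$. Note that $u_i\ge U_b/n$ for all $i$.

Put $q_t(z)=\min_{\tau\le j\le t}p_j(z)$. After round $t$, particle $i$ is at $z_i$ if $u_i>1-q_t(z_i)/p_\tau(z_i)$. Otherwise it is a fresh sample from the density proportional to $p_t-q_t$.

If $z_i\sim p_\tau$, the first case contributes the subdensity $q_t$ and the second contributes $p_t-q_t$. Different particles use independent randomness. By induction, after every round $t$ the particles are independent samples from $p_t$.

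**Verifying Assumption 4.1.** Let $\Psi_\eta(F)=-\eta^{-1}\log\mathbb E_\mu e^{-\eta F}$. It vanishes at $F=0$ and is nonincreasing in $\eta$ by the power mean inequality. By Lemma B.1(b),

$$
\Psi_\eta(F_t)-\Psi_\eta(F_{t-1})=-\frac1\eta\log\mathbb E_{p_{t-1}}e^{-\eta f_t}\ge\mathbb Ec_t-\frac\eta{2\alpha}.
$$

Let $x^*$ minimize $F_T$. The set $x^*+(\mathcal X-x^*)/T$ has $\mu$-measure at least $e^{-\alpha}T^{-d}=e^{-2\alpha}$, and $F_T\le F_T(x^*)+3$ on it. Hence $\Psi_\eta(F_T)\le\min F_T+2\alpha/\eta+3$.

**Verifying Assumption 4.2.** For $j$ in the block, let $L_j=F_j-F_\tau$, which is convex. Let $\ell_j^-$ and $\ell_j^+$ be the least and greatest of the values $L_j(z_i)$. Consider the event that, for all $j$ in the block and all $i$,

$$
|f_j(z_i)-\mathbb E_{p_\tau}f_j|\le\sqrt{n/\alpha},\qquad p_\tau(L_j<\ell_j^-)\le\tfrac14,\qquad p_\tau(L_j\le\ell_j^+)\ge\tfrac34 .
$$

For fixed $i$ and $j$, the first condition fails with probability at most $2e^{-n/2}$, by Lemma B.1(b). The second holds if some $L_j(z_i)$ is at or below a lower quartile of $L_j$, and the third holds if some value is at or above an upper quartile. Each of these fails with probability at most $(3/4)^n$. The total failure probability is at most

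$$2nNe^{-n/2}+2N(3/4)^n\le4T^{-4}\le T^{-2}.$$

Work on this event. The first condition gives $\|v_j\|_2\le n^{-1}\sqrt n\sqrt{n/\alpha}=\rho$.

Now suppose $\kappa\eta X_t<U_b$, and let $\tau<j\le t$. The coordinates of $nV_j$ are the centered values $L_j(z_i)$. Hence

$$\Delta_j:=\ell_j^+-\ell_j^-\le\sqrt2\,nX_t,\qquad \eta\Delta_j\le\frac{\sqrt2}{3n}\le\frac12.$$

Lemma B.3 gives

$$
1-\frac{p_j(z_i)}{p_\tau(z_i)}\le\log\frac{p_\tau(z_i)}{p_j(z_i)}=\eta\big(L_j(z_i)-\ell_j^-\big)+\log\mathbb E_{p_\tau}e^{-\eta(L_j-\ell_j^-)}\le\frac32\eta\Delta_j .
$$

The right side is at most $3n\eta X_t=\kappa\eta X_t/n<U_b/n\le u_i$. Maximizing over $j$ shows that every particle stays in place, so $s_t=s_\tau$. Theorem 4.1 completes the proof. ∎

### D.2 Linear Losses: Proof of Theorem 5.2

Set $\alpha=\nu\log T$, $\lambda=24\log T$ and $\kappa=2\lambda$. Normalize the barrier so that $\min B=0$. Let $\phi$ be $B+\frac\alpha2\|\cdot\|_2^2$ minus its minimum value. It is self-concordant and $\alpha$-strongly convex, and all local norms below refer to it. Let $y_t=\arg\min(\eta F_t+\phi)$.

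**States.** A state is a point $a\in\operatorname{int}\mathcal X$. For $f=\langle g,\cdot\rangle$, put

$$A=(\nabla^2\phi(a))^{-1/2},\qquad c=f(a),\qquad v=Ag.$$

Lemma B.1(c) and linearity give (2). Moreover, $\|v\|_2=\|g\|_a^*\le\rho$ always.

**Dynamics.** The learner starts at $y_{t_0}$. In block $b$, define

$$
Y_t=\max_{\tau<j\le t}\eta\|g_{\tau+1}+\dots+g_j\|_{y_\tau}^*,\qquad \pi_t=\min\{1,\lambda Y_t\},
$$

$$
s_t=\begin{cases}y_\tau+(y_t-y_\tau)/\pi_t&\text{if }U_b\le\pi_t,\\ s_\tau&\text{otherwise.}\end{cases}
$$

If $\pi_t=1$, then $s_t=y_t$. If $\pi_t<1$, then $Y_t<1/\lambda$, and Lemma B.1(c) applied to $\eta F_t+\phi$ at $y_\tau$ gives

$$
\|y_t-y_\tau\|_{y_\tau}\le2Y_t=2\pi_t/\lambda . \tag{7}
$$

In that case a new state lies within local distance $2/\lambda$ of $y_\tau$, so it is interior.

**Verifying Assumption 4.1.** Given the starting time and rate, $y_t$ and $\pi_t$ are deterministic, and $U_b$ is independent of $s_\tau$. If $\mathbb Es_\tau=y_\tau$, then

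$$\mathbb Es_t=(1-\pi_t)y_\tau+\pi_ty_\tau+(y_t-y_\tau)=y_t .$$

This also holds for $\pi_t=0$, by (7). By induction, $\mathbb Ec_t=f_t(y_{t-1})$.

Let $\Psi_\eta(F)=\min(F+\phi/\eta)$. Since $\min\phi=0$, it vanishes at $F=0$ and is nonincreasing in $\eta$. Strong convexity gives

$$
\Psi_\eta(F_t)-\Psi_\eta(F_{t-1})\ge f_t(y_{t-1})+\min_{r\ge0}\Big(\frac{\alpha r^2}{2\eta}-r\Big)=\mathbb Ec_t-\frac\eta{2\alpha}.
$$

Let $x^*$ minimize $F_T$. At the point $x^*+(x_c-x^*)/T$, we have $\phi\le\nu\log T+\alpha/2\le2\alpha$ and $F_T\le\min F_T+2$. This gives the required bound on $\Psi_\eta(F_T)$.

**Verifying Assumption 4.2.** Let $\pi^b$ be the last value of $\pi_t$ in block $b$. Call the block *refreshed* if $U_b\le\pi^b$. These events are independent across blocks.

Consider the maximal run of unrefreshed blocks just before $b$, going back no further than $t_0$. We claim that its values of $\pi$ sum to at most $2\log T$, except with probability $T^{-2}$. Indeed, take the shortest run of blocks ending at $b-1$ whose sum exceeds $2\log T$, if there is one. The probability that none of its blocks is refreshed is at most $e^{-2\log T}$.

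On this event we join $s_\tau$ to $y_\tau$ by a short chain. Let $t_1$ be the last round before the unrefreshed run.

- If $t_1=t_0$, or if the block ending at $t_1$ has $\pi=1$, then $s_\tau=y_{t_1}$.
- Otherwise, by (7), both $s_\tau$ and $y_{t_1}$ are within local distance $2/\lambda$ of the leader at the start of that block.
- Each unrefreshed block $b'$ has $\pi^{b'}<1$, so it moves the leader by local distance at most $2\pi^{b'}/\lambda$.

The steps have total length at most $(4+4\log T)/\lambda\le1/3$. A step of length $r\le1/2$ changes local norms by a factor of at most $1/(1-r)\le e^{2r}$. Hence

$$\|\cdot\|_{y_\tau}^*\le e^{2/3}\|\cdot\|_{s_\tau}^*\le2\|\cdot\|_{s_\tau}^* .$$

It follows that $\pi_t\le\lambda Y_t\le\kappa\eta X_t$. So $\kappa\eta X_t<U_b$ implies $s_t=s_\tau$. Theorem 4.1 completes the proof. ∎

### D.3 Lower Bound: Proof of Theorem 5.3

Let $M$ be the protocol's worst-case expected number of messages. Put

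$$w=\frac1{\sqrt{d'}},\qquad q=\Big\lfloor\frac T{Nd'J}\Big\rfloor\ge\frac T{2Nd'J},\qquad \epsilon_j=2^{j-J}.$$

**The inputs.** Stage $j\in\{1,\dots,J\}$ consists of $q$ blocks for each coordinate $i\le d'$. In each block the clients act in the order $1,\dots,N$, and all receive the loss

$$
f(x)=\frac{\epsilon_j}2\Big(\sigma x_i+\max\{|x_i|-w,0\}\Big),
$$

where $\sigma$ is a fresh uniform sign for that block. This loss is convex and 1-Lipschitz. It is linear on the domain in the two linear cases of the theorem. Writing $[\cdot]$ for clipping to $[-w,w]$, we have $f(x)\ge\frac{\epsilon_j}2\sigma[x_i]$.

The random input $I_j$ consists of the first $j$ stages followed by zero losses. Let $M_l$ be the expected number of messages sent during stage $l$. It is the same under every $I_j$ with $j\ge l$, and $\sum_lM_l\le M$.

**The protocol's loss.** Fix a block and a client. Let $x$ be the client's action. Let $x^0$ be the action it would take if it received no message between the start of the block and its action. Then $x^0$ depends only on the coins and the earlier history, so it is independent of $\sigma$. Also $x=x^0$ unless such a message arrives. Therefore

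$$
\mathbb E\,\sigma[x_i]=\mathbb E\,\sigma\big([x_i]-[x_i^0]\big)\ge-2w\Pr(\text{the client receives a message in the block}).
$$

This accounts for any information conveyed by silence. Summing over clients and blocks, the expected loss in stage $l$ is at least $-w\epsilon_lM_l$.

**The comparator's loss.** Under $I_j$, for each $i\le d'$ choose $x_i^*\in\{-w,w\}$ opposite to the sum of the $q$ signs for coordinate $i$ in stage $j$. Set the other coordinates to zero. This point is feasible, and its expected loss in earlier stages is zero. Khintchine's inequality gives $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$. Hence

$$
R\ge\frac{\epsilon_j}2\,wNd'\sqrt{q/2}-w\sum_{l\le j}\epsilon_lM_l .
$$

**Summary.** Divide by $w\epsilon_j$ and sum over $j$. Since $\sum_j1/\epsilon_j\le2^J$ and $\sum_{j\ge l}\epsilon_l/\epsilon_j\le2$,

$$
2^JR\sqrt{d'}\ \ge\ \frac12JNd'\sqrt{q/2}-2M\ \ge\ \frac14\sqrt{Jd'NT}-2M .
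$$

By assumption, the left side is at most $\frac18\sqrt{d'NT}$. Thus $M\ge\frac1{16}\sqrt{Jd'NT}$. ∎
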